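\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithmic,algorithm}
\usepackage{cite}

\newcommand{\eqdef}{\:\overset{\Delta}{=}\:}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\tran}{{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\z}{\bm{z}}
\newcommand{\St}{\operatorname{St}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Cutting Planes under Importance Sampling:\\ Up to $M^{1/4}$ Agents for the Price of One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cutting-plane methods train a convex model with $M$ parameters to high accuracy in $\widetilde O(M)$ iterations, however ill-conditioned the problem is. In a federation of $K$ agents, they consult every agent at every iteration and so use $\widetilde O(KM)$ local subgradients. We show that sampling the agents can remove the factor $K$. We construct a method that uses $\widetilde O(M+KM^{3/4})$ local subgradients for arbitrary convex risks, with no smoothness or similarity assumption and with polylogarithmic dependence on the accuracy. For $K\le M^{1/4}$, this is optimal up to logarithmic factors, and the whole federation costs as much as a single agent. The same bound holds for finding a point in the intersection of $K$ convex sets given by separation oracles. The method combines adaptive importance sampling of the agents with Gaussian perturbations of the model. We also show that $\Omega(KM)$ queries are needed if agents are sampled uniformly, or if models stay in the span of past subgradients.
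\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} article studies how often a server must consult its agents in order to train a convex model to high accuracy. There are $K$ agents, and agent $k$ holds a convex risk $P_k:\R^M\to\R$, such as the average loss over its data. The risks can be nonsmooth and unrelated to each other. After normalizing the domain, the problem is:
\begin{equation}\label{eq:problem}
w^o\in\argmin_{\|w\|\le 1}P(w),\qquad P(w)\eqdef\frac1K\sum_{k=1}^K P_k(w).
\end{equation}
In one \emph{query}, the server sends a model $w$ in the unit ball to one agent $k$, and receives $P_k(w)$ together with a subgradient. The aim is to find $w$ with $P(w)\le P(w^o)+\epsilon$ using few queries.

Two families of methods are available. Stochastic gradient methods, including federated averaging \cite{mcmahan}, consult a sample of the agents, but their cost is polynomial in $1/\epsilon$ or in a condition number. Cutting-plane methods \cite{NY,vaidya,LSW} need only $O(M\log(M/\epsilon))$ iterations, but they consult all agents at each one. The reason is that a cut discards part of the search region permanently, and a cut computed from a sample of agents may discard the solution.

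Rizk, Vlaski, and Sayed \cite{RVS} asked how agents should be sampled and how much a good sampling policy can gain. They optimized the probabilities for federated averaging, which reduces the variance factor in its error bound. We consider the same question over all algorithms, and prove that
\begin{equation}\label{eq:headline}
\widetilde O\big(M+KM^{3/4}\big)
\end{equation}
queries suffice. Here $\widetilde O$ hides powers of the logarithms of $M$, $1/\epsilon$, and the inverse failure probability. A single agent already requires $\Omega(M)$ queries \cite{NY,BGP}. Hence, for $K\le M^{1/4}$, the high-accuracy complexity of \eqref{eq:problem} is $\widetilde\Theta(M)$, and importance sampling gains a full factor of $K$ over uniform sampling. For larger $K$, the bound improves on cutting planes by a factor of $M^{1/4}$. We do not determine the optimal complexity in that range.

\subsection{Related Work}

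Importance sampling for stochastic gradients is studied in \cite{needell,zhao}, and for agent selection in \cite{RVS,CHR}. Accelerated variance reduction \cite{katyusha} attains, up to logarithms, the dimension-free lower bounds for finite sums in \cite{WS}. Those lower bounds let the dimension grow as $\epsilon$ decreases, so they leave open the complexity at high accuracy in a given dimension. Gaussian smoothing reduces the number of sequential steps at moderate accuracy \cite{DBW,BJLLS}, with bounds that are polynomial in $1/\epsilon$. Table~\ref{tab:ref} collects these results.

\begin{table*}[t]
\caption{Local subgradient queries for problem \eqref{eq:problem}, up to logarithmic factors.}
\label{tab:ref}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{References}&\textbf{Algorithm}&\textbf{Local Risks}&\textbf{Participation}&\textbf{Queries}\\ \hline
\cite{NY}&stochastic subgradient&convex, Lipschitz&partial&$\epsilon^{-2}$\\ \hline
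\cite{katyusha,WS}&variance reduction&convex, Lipschitz&partial&$K+\sqrt K/\epsilon$\\ \hline
\cite{katyusha,WS}&variance reduction&smooth, condition number $\chi$&partial&$K+\sqrt{K\chi}$\\ \hline
\cite{BJLLS}&accelerated smoothing&convex, Lipschitz&partial&at least order $\epsilon^{-2}$\\ \hline
\cite{vaidya,LSW}&cutting planes&convex&full&$KM$\\ \hline
\cite{dong}&cuts with interior points&convex, using $d_k$ coordinates&adaptive&$\sum_k d_k$, i.e., $KM$ in general\\ \hline
\emph{this article}&Algorithm~\ref{alg:main}&convex&partial&$M+KM^{3/4}$\\ \hline
\end{tabular}
\end{table*}

The closest result is due to Dong, Jiang, Lee, Padmanabhan, and Ye \cite{dong}; see also \cite{ghadiri} for its communication version. They keep inner and outer approximations for each component, and use $\widetilde O(\sum_k d_k)$ queries when $P_k$ depends on only $d_k$ coordinates. When all agents share the whole model, this is again $\widetilde O(KM)$. For gradient-free access, a bound of order $M^2+KM$ is reported in \cite{colombo}. We know of no published method that improves on $KM$ subgradient queries by a polynomial factor for general convex risks while depending polylogarithmically on $1/\epsilon$.

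Several of our tools have earlier sources. The stability of the Steiner point along nested sets comes from convex body chasing \cite{BKLLS}, and stable selectors were recently used to obtain oracle bounds in \cite{MG}. Dilating space along a cut goes back to Shor \cite{shor}, and width arguments for rescaling appear in \cite{HR}. Querying between an inner point and an outer point is the in-out strategy of \cite{inout}. Sampling violated constraints more often is Clarkson's idea \cite{clarkson}. Our contribution is to combine these tools into a cutting-plane method whose center moves little in an increasing metric, and to show that an average of its centers is acceptable to \emph{all} agents although each center is examined by few of them.

\subsection{Cohorts and Separation Oracles}

We split the agents into $n=\min\{K,\lceil M^{1/4}\rceil\}$ nonempty \emph{cohorts} of size at most $\lceil K/n\rceil$. For $K\le M^{1/4}$, every cohort is a single agent. Let $F_j$ be the average risk in cohort $j$, and let $\alpha_j$ be its fraction of the agents, so that $P=\sum_j\alpha_jF_j$. The sampling probabilities $\pi_j$ will refer to cohorts.

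A \emph{separation oracle} for a closed convex set $\C\subseteq\R^D$ receives a point $q$. It \emph{accepts} if $q\in\C$. Otherwise, it \emph{rejects} and returns some $g\ne0$ with:
\begin{equation}\label{eq:sep}
g^\tran(u-q)\le0\quad\text{for all }u\in\C.
\end{equation}
We make no assumption on which such $g$ is returned.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\z$ is a standard Gaussian vector in $\R^D$, and $\Phi$ is the standard normal distribution function.

\section{Algorithm Derivation}

Fix a target level $\theta$ and let $D=M+n$. We associate with cohort $j$ the following set of pairs $(w,t)\in\R^M\times\R^n$:
\begin{equation}\label{eq:lift}
\C_j\eqdef\Big\{\|w\|\le1,\ \ F_j(w)\le t_j,\ \ \textstyle\sum_i\alpha_it_i\le\theta\Big\}.
\end{equation}
Any point common to these sets satisfies $P(w)\le\theta$. The server can test the first and third constraints itself. It tests the second with one query to each member of the cohort, and a violation gives $g=(\nabla F_j(w),-e_j)$, where $\nabla F_j(w)$ is a subgradient and $e_j$ is a basis vector. It therefore suffices to find a point in the intersection of $n\le\lceil D^{1/4}\rceil$ convex sets with $\widetilde O(D)$ separation calls in total.

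The algorithm for this task takes a radius $r$ and a failure probability $\delta$, both in $(0,1/4]$. Its parameters are:
\begin{align}
\kappa&=\Big\lceil c_0\sqrt{\log\big(D\log(1/r)/\delta\big)}\Big\rceil,\notag\\
H&=\kappa^2+\lceil\log(1/r)\rceil,\qquad S=2200D\kappa^3H,\notag\\
\lambda&=\frac1{2\sqrt D},\qquad\sigma=\frac{\lambda}{2\kappa},\qquad\tau=12n^2\kappa^2,\label{eq:param}
\end{align}
where $c_0$ is a large absolute constant.

The server keeps a polytope $\X$ that localizes the solutions, and an invertible matrix $A$ that defines the norm $\|Au\|$. The Steiner point of a compact convex set $Q$ is:
\begin{equation}\label{eq:steiner}
\St(Q)\eqdef\E\,\argmax_{u\in Q}\z^\tran u.
\end{equation}
The \emph{center} $v$ is any point of $\X$ with $\|Av-\St(A\X)\|\le1/4$. When an oracle rejects $q$ and returns $g$, the server scales $g$ so that $\hat g=A^{-\tran}g$ is a unit vector. It then performs a \emph{cut}:
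\begin{enumerate}
\item Replace $\X$ by $\X\cap\{u:g^\tran(u-q)\le0\}$ and recompute $v$.
\item If now $g^\tran(q-v)\le2$, replace $A$ by $(I+\kappa^{-2}\hat g\hat g^\tran)A$ and recompute $v$ again. We call this a \emph{dilation}.
\end{enumerate}
A cut that changes $(v,A)$ to $(v',A')$ is assigned the \emph{charge}:
\begin{equation}\label{eq:charge}
1+2\kappa\|A'(v'-v)\|.
\end{equation}

For each set $\C_j$, the server also keeps an \emph{anchor} $y_j$, which is meant to lie inside $\C_j$. The \emph{trial point} of set $j$ lies a short way from the anchor towards the current center:
\begin{equation}\label{eq:trial}
x_j\eqdef(1-\lambda)y_j+\lambda v.
\end{equation}
A \emph{visit} to set $j$ repeatedly sends its oracle the \emph{probe}:
\begin{equation}\label{eq:probe}
q=x_j+\sigma A^{-1}\z,
\end{equation}
with a fresh $\z$ each time. Every rejection triggers a cut, which updates $v$, $A$, and hence $x_j$. The visit ends after $50\kappa^2$ consecutive acceptances.

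Visits are grouped into epochs of $\tau$ steps. Let $m_j$ be the total charge of the visits to set $j$ so far in the current epoch. The next set is drawn with probability:
\begin{equation}\label{eq:pi}
\pi_j=\frac{n+m_j}{n^2+\sum_{i=1}^n m_i}.
\end{equation}
Thus, the importance of a cohort is measured by how far it has recently forced the center to move. The complete method is listed in Algorithm~\ref{alg:main}.

\begin{algorithm}
\caption{(Importance Sampling Cutting Planes)}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{initialize} $\X=[-2,2]^D$, $A=I$, $v=0$.
\STATE At any time, halt with failure if $\X$ becomes empty or the total charge exceeds $S$.
\FOR{$j=1,\ldots,n$}
\STATE Visit $j$, using the current $v$ as $x_j$. Then set $y_j=v$.
\ENDFOR
\WHILE{fewer than $\lceil2H/\lambda\rceil$ epochs are completed}
\STATE Start an epoch with $m_1=\cdots=m_n=0$.
\FOR{each step $s=1,\ldots,\tau$}
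\STATE Record $v_s=v$. \emph{Retain} step $s$ if every set has been visited in this epoch and, for every set, the total charge since the end of its last visit is at most $n$.
\STATE Draw $j$ from \eqref{eq:pi}, visit it, and update $m_j$.
\STATE If $\sum_i m_i>n^2$, \emph{abandon} the epoch and start a new one, keeping $\X$, $A$, $v$, and the anchors.
\ENDFOR
\STATE The epoch is \emph{completed}. Let $\bar v$ be the mean of $v_s$ over the retained steps (or $v$ if there are none).
\STATE $y_j\leftarrow(1-\lambda/2)y_j+(\lambda/2)\bar v$ for all $j$.
\ENDWHILE
\STATE \textbf{return} $y_1$.
\end{algorithmic}
\end{algorithm}

An abandoned epoch spends charge in proportion to its length, and the total charge will be $\widetilde O(D)$. A completed epoch brings the anchors closer together by the factor $1-\lambda/2$. The main task of the analysis is to show that each anchor stays inside its own set while this happens.

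\section{Convergence Analysis}

\subsection{Modeling Conditions}

For the learning problem, we need only convexity and a normalization.

\begin{assumption}\label{as:risk}
Each $P_k$ is convex, and $|P_k(w)|\le1$ for $\|w\|\le1$.\qed
\end{assumption}

\noindent Algorithm~\ref{alg:main} is analyzed under the usual condition for cutting-plane methods.

\begin{assumption}\label{as:ball}
The sets $\C_j\subseteq\R^D$ are closed and convex, and $[-2,2]^D\cap\bigcap_j\C_j$ contains a ball of radius $r$.\qed
\end{assumption}

\noindent We write $W\eqdef20D\kappa H$. Finitely many fixed polynomials in $D$, $H$, and $\kappa$ appear below. We take $c_0$ so large that $\kappa\ge4$ and each of these polynomials, multiplied by $e^{-\kappa^2/8}$, is at most $\delta/100$. This is possible by \eqref{eq:param}.

\subsection{Depth Recursion}

We call a cut \emph{regular} if, before it is applied and with $g$ scaled as above:
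\begin{equation}\label{eq:regular}
g^\tran(q-v)\le1.
\end{equation}
A regular cut either removes the center or passes close to it. The first lemma bounds both the number of such cuts and the distance traveled by the center.

\begin{lemma}[\textbf{Total charge of regular cuts}]\label{lem:charge}
Under Assumption~\ref{as:ball}, any sequence of regular cuts from the initial state has total charge at most $S$. Moreover, $\|A\|\le2W/r$ throughout.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:charge}.
\end{proof}

We measure how far a point lies inside $\C_j$ by its \emph{depth}:
\begin{equation}\label{eq:depth}
a_j(x,A)\eqdef\Phi^{-1}\Big(\Prob\big(x+\sigma A^{-1}\z\in\C_j\big)\Big).
\end{equation}
If $\C_j=\R^D$, all claims about set $j$ are trivial. Otherwise, the depth is finite under Assumption~\ref{as:ball}. The \emph{deficit} of set $j$ in the current state is:
\begin{equation}
\beta_j\eqdef\max\{0,\ 2-a_j(x_j,A)\}.
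\end{equation}
These quantities are used only in the analysis. The probe noise has covariance $\Sigma_A=\sigma^2(A^\tran A)^{-1}$. A dilation increases $A^\tran A$, so $\Sigma_A$ never increases in the positive semidefinite order.

\begin{lemma}[\textbf{Properties of the depth}]\label{lem:depth}
Under Assumption~\ref{as:ball}, the following hold.
\begin{enumerate}
\item[(a)] The function $a_j(\cdot,A)$ is concave and differentiable, and $|a_j(x,A)-a_j(x',A)|\le\|A(x-x')\|/\sigma$. If $a_j(x,A)>0$, then $x\in\C_j$.
\item[(b)] Let $\Sigma_{A'}\preceq\Sigma_A$. Let $\ell$ be an affine function tangent to $a_j(\cdot,A')$, with gradient $p$, and define:
\begin{equation}
\gamma_A\eqdef\sqrt{1+p^\tran(\Sigma_A-\Sigma_{A'})p}\ \ge1.
\end{equation}
Then, for all $x$ and $x'$:
\begin{align}
\ell(x)&\ge\gamma_A\,a_j(x,A),\label{eq:tangent}\\
|\ell(x)-\ell(x')|&\le\gamma_A\|A(x-x')\|/\sigma.\label{eq:tanlip}
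\end{align}
In particular, $a_j(x,A)\ge1$ implies $a_j(x,A')\ge1$.
\item[(c)] During an epoch, a cut lowers $\beta_j$ by at most its charge.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:depth}.
\end{proof}

A probe can be far from the center, so its rejection need not give a regular cut. The next lemma shows that it does, with high probability, as long as the anchor has nonnegative depth.

\begin{lemma}[\textbf{Regularity of the cuts}]\label{lem:regular}
Consider a probe of set $j$ that is made either in the initial visit or while $a_j(y_j,A)\ge0$. Conditioned on the past, it produces an irregular cut with probability at most $2e^{-\kappa^2/2}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:regular}.
\end{proof}

We call a visit to set $j$ \emph{sound} if it ends with $\beta_j=0$. By Lemma~\ref{lem:depth}(c), the charge of a sound visit is at least the deficit at its start. Hence, a set that often has a large deficit soon receives a large probability in \eqref{eq:pi}. This feedback controls the deficit of every set over the whole epoch, including the steps at which it is not sampled. Let $\beta_{j,s}$ be the deficit at the start of step $s$.

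\begin{lemma}[\textbf{Accumulated deficit under importance sampling}]\label{lem:sampling}
Conditioned on the state at the start of an epoch, the following holds with probability at least $1-n(\tau+1)e^{-\kappa^2}$. If the epoch is completed and its visits are sound, then the set $\mathcal R$ of retained steps satisfies:
\begin{equation}\label{eq:deficit}
\sum_{s=1}^{\tau}\min\{\beta_{j,s},n\}\le8n^2\kappa^2\le|\mathcal R|\quad\text{for all }j.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sampling}.
\end{proof}

We can now propagate the depth of the anchors. The trial points of one epoch are tested in different metrics, and we compare them all through one tangent plane.

\begin{lemma}[\textbf{Preservation of depth}]\label{lem:recursion}
Suppose that an epoch starts with $a_j(y_j,A)\ge1$, is completed, has only sound visits, and satisfies \eqref{eq:deficit}. Then the new anchor $y_j'$ and the final matrix $A'$ satisfy $a_j(y_j',A')\ge1$.
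\end{lemma}
\begin{proof}
Let $x_{j,s}=(1-\lambda)y_j+\lambda v_s$. The anchor update can be written as:
\begin{equation}\label{eq:avg}
y_j'=\frac12y_j+\frac1{2|\mathcal R|}\sum_{s\in\mathcal R}x_{j,s}.
\end{equation}
Let $\ell$ be tangent to $a_j(\cdot,A')$ at $y_j'$, and let $\gamma$ be the value of $\gamma_A$ at the start of the epoch. Then $1\le\gamma_A\le\gamma$ throughout the epoch. From \eqref{eq:tangent}, we get:
\begin{equation}
\ell(y_j)\ge\gamma,\qquad\ell(x_{j,s})\ge2-\gamma\beta_{j,s}.
\end{equation}
For a retained step, there is a second bound. At the end of the preceding visit to $j$, soundness and \eqref{eq:tangent} give $\ell(x_j)\ge2$. Each later cut moves $x_j$ by $\lambda$ times the displacement of the center. Since $\lambda/\sigma=2\kappa$, it changes $\ell(x_j)$ by at most $\gamma$ times its charge, by \eqref{eq:tanlip}. These charges sum to at most $n$, so $\ell(x_{j,s})\ge2-\gamma n$. Combining the two bounds with \eqref{eq:deficit} and \eqref{eq:avg}:
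\begin{align}
a_j(y_j',A')&=\ell(y_j')\notag\\
&\ge\frac\gamma2+1-\frac{\gamma}{2|\mathcal R|}\sum_{s\in\mathcal R}\min\{\beta_{j,s},n\}\ \ge1.
\end{align}
\end{proof}

\subsection{Main Theorem}

We first count the probes. The count holds on every run, even if Assumption~\ref{as:ball} fails. Each cut has charge at least one, so there are at most $S+1$ cuts. Each abandoned epoch has charge greater than $n^2$, so there are at most $S/n^2$ such epochs. The number of visits is therefore at most:
\begin{equation}\label{eq:visits}
n+\tau\Big(\Big\lceil\frac{2H}\lambda\Big\rceil+\frac S{n^2}+1\Big)
=O\big(n^2\sqrt D\,\kappa^2H+D\kappa^5H\big).
\end{equation}
The restriction $n\le\lceil D^{1/4}\rceil$ enters here, since it gives $n^2\sqrt D=O(D)$. A visit consists of \emph{tests} of at most $50\kappa^2$ probes at a fixed state, each ending with a cut or with the end of the visit. In total, there are $O(D\kappa^7H)$ probes.

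Now let Assumption~\ref{as:ball} hold. A test at a state with $a_j(x_j,A)<2$ ends its visit with conditional probability at most $\Phi(2)^{50\kappa^2}\le e^{-\kappa^2}$. We take a union bound over all tests, probes, and epochs. With probability at least $1-\delta/2$, all visits are sound and none of the exceptional events in Lemmas~\ref{lem:regular} and~\ref{lem:sampling} occurs. We work on this event.

Each anchor has depth at least $2$ when it is created. Depth at least $1$ is preserved under cuts by Lemma~\ref{lem:depth}(b), and under anchor updates by Lemma~\ref{lem:recursion}. Thus $a_j(y_j,A)\ge1$ at all times, and every cut is regular. By Lemma~\ref{lem:charge}, the total charge stays within $S$. The polytope $\X$ always contains the ball in Assumption~\ref{as:ball}. Hence, the algorithm does not halt with failure.

The anchors start in $[-2,2]^D$, and each completed epoch multiplies their differences by $1-\lambda/2$. At the end, $\|y_1-y_j\|\le4\sqrt De^{-H}$. Since $e^{-H}\le re^{-\kappa^2}$, Lemmas~\ref{lem:charge} and~\ref{lem:depth}(a) give:
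\begin{align}
a_j(y_1,A)&\ge1-\frac{2W}{r}\cdot\frac{4\sqrt De^{-H}}{\sigma}\notag\\
&\ge1-32\kappa DWe^{-\kappa^2}>0.
\end{align}
Therefore, $y_1$ belongs to every $\C_j$.

Given an arbitrary number $K$ of sets, we split them evenly into $n=\min\{K,\lceil D^{1/4}\rceil\}$ groups and intersect the sets within each group. One probe then costs at most $\lceil K/n\rceil$ oracle calls. We have proved the following result.

\begin{theorem}[\textbf{Intersection of convex sets under importance sampling}]\label{thm:feas}
Let $K$ sets in $\R^D$ be given by separation oracles and satisfy Assumption~\ref{as:ball}. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns a point in their intersection. The total number of calls to the $K$ oracles is at most:
\begin{equation}
O\left(\big(D+KD^{3/4}\big)\log\frac{D}{r\delta}\,\log^{7/2}\frac{D\log(1/r)}{\delta}\right).
\end{equation}\qed
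\end{theorem}

We return to problem \eqref{eq:problem}. Let $r=\epsilon/5$, and suppose that $\theta\ge P(w^o)+4r$. Consider the ball of radius $r$ whose center has model component $(1-r)w^o$ and remaining coordinates $F_j(w^o)+3r$. Any point $(w,t)$ in it has $w=(1-r)w^o+ru$ for some $\|u\|\le1$. By convexity and Assumption~\ref{as:risk}:
\begin{equation}
F_j(w)\le F_j(w^o)+2r\le t_j\le F_j(w^o)+4r.
\end{equation}
Thus, the ball lies in $[-2,2]^D$ and in all the sets \eqref{eq:lift}, so Assumption~\ref{as:ball} holds.

We locate the level by bisection. Start from $\theta_-=-1$, $\theta_+=1$, and the model $w=0$. Run Algorithm~\ref{alg:main} at the midpoint $\theta$, and check its output with one call to each oracle. If the output is feasible, keep its model and set $\theta_+=\theta$. Otherwise, set $\theta_-=\theta$. Use $\lceil\log_2(2/r)\rceil$ runs, and divide the failure probability equally among them.

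The kept model always satisfies $P(w)\le\theta_+$. With probability at least $1-\delta$, we also have $\theta_-\le P(w^o)+4r$ throughout. At the end, $\theta_+-\theta_-\le r$, and the error is at most $5r=\epsilon$.

\begin{theorem}[\textbf{Query complexity of federated learning under importance sampling}]\label{thm:main}
Let Assumption~\ref{as:risk} hold, and let $\epsilon,\delta\in(0,1/4]$. With probability at least $1-\delta$, the above procedure returns $w$ with $\|w\|\le1$ and $P(w)\le P(w^o)+\epsilon$. The total number of queries to the agents is at most:
\begin{equation}
O\left(\big(M+KM^{3/4}\big)\log^2\frac{M}{\epsilon\delta}\,\log^{7/2}\frac{M\log(1/\epsilon)}{\delta}\right).
\end{equation}
In particular, $\widetilde O(M)$ queries suffice when $K\le M^{1/4}$.\qed
\end{theorem}

\noindent The method runs for $\widetilde O(M)$ sequential rounds, as cutting planes with full participation do, but only one cohort takes part in each round. The same query bound holds for the worst-agent objective $\max_kP_k$ of \cite{mohri}. For that objective, apply Theorem~\ref{thm:feas} to the sets $\{\|w\|\le1,\ P_k(w)\le\theta\}$ and bisect in the same way.

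\section{Limits of Importance Sampling}

Algorithm~\ref{alg:main} makes two kinds of random choices: which agent to consult, and which model to send. We examine what happens when either choice is restricted. In this section, $\epsilon\le1/(8KM)$, and an algorithm must succeed with probability at least $3/4$ on every instance that satisfies Assumption~\ref{as:risk}.

\subsection{Cloud Level: Sampling of Agents}

We use the following known bound \cite{NY,BGP}. A randomized first-order method that minimizes every $1$-Lipschitz convex function over the unit ball of $\R^M$ to accuracy $1/M$, with probability at least $2/3$, must make $\Omega(M)$ queries. Subtracting the value at the origin puts such a function within Assumption~\ref{as:risk}.

\begin{lemma}[\textbf{Optimality and the cost of uniform sampling}]\label{lem:uniform}
Every algorithm needs $\Omega(M)$ queries. If the agent for each query is drawn independently and uniformly, then $\Omega(KM)$ queries are needed.
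\end{lemma}
\begin{proof}
Give the single function to agent $1$ and the zero function to the others. An $\epsilon$-solution of \eqref{eq:problem} minimizes that function to accuracy $K\epsilon\le1/M$, which proves the first claim. Among $N$ uniform draws, at most $16N/K$ select agent $1$, except with probability $1/16$. Stopping the algorithm when this number is exceeded gives a method for one function with success probability at least $11/16$. Hence $16N/K=\Omega(M)$.
\end{proof}

\noindent For $K\le M^{1/4}$, Theorem~\ref{thm:main} is therefore optimal up to logarithmic factors.

\subsection{Agent Level: Perturbation of Models}

We call an algorithm \emph{span-restricted} if its queries and output lie in the linear span of the subgradients received earlier. Its rule for selecting agents may depend arbitrarily on past answers. When started from zero, the subgradient recursions of \cite{mcmahan,RVS,needell,zhao,CHR} have this form. The next lemma adapts the chain constructions of \cite{nem94,WS}.

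\begin{lemma}[\textbf{Limits of agent selection}]\label{lem:chain}
Every span-restricted algorithm needs more than $KM/16$ queries. Without this restriction, at least $KT/16$ queries are needed, where $T=\lfloor c(M/\log(2KM))^{1/3}\rfloor$ and $c>0$ is an absolute constant.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:chain}.
\end{proof}

\noindent Thus, no choice of sampling probabilities brings a span-restricted method below order $KM$. The perturbation in \eqref{eq:probe} is how Algorithm~\ref{alg:main} leaves the span. The second claim shows that the term $KM^{3/4}$ in \eqref{eq:headline} cannot be replaced by $K$.

\subsection{Practical Issues}

The server can compute a center by drawing $O(W^2\kappa^2)$ Gaussian vectors, maximizing $\z^\tran Au$ over $u\in\X$ for each one, and averaging the maximizers. Appendices~\ref{app:steiner} and~\ref{app:charge} show that $A\X$ has diameter at most $3W$ under Assumption~\ref{as:ball}. By the bounded differences inequality, the average has the required accuracy except with probability $e^{-\kappa^2}$. Over all cuts, these failures fit within the unused probability $\delta/2$. The work at the server thus consists of polynomially many linear programs and matrix operations. We have not optimized this work or the constants, and we make no claim about empirical performance.

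Assumption~\ref{as:risk} only fixes the scale. If $|P_k(w)-P_k(0)|\le B$ on a ball that contains the solution, we rescale and replace $\epsilon$ by $\epsilon/B$. If $P$ is also $\nu$-strongly convex, the output satisfies $\|w-w^o\|^2\le2\epsilon/\nu$. Smoothness constants and differences between agents, which enter the bounds of \cite{RVS} polynomially, therefore affect Theorem~\ref{thm:main} only through $\log B$.

\section{Conclusion}

Cutting-plane methods do not require full participation. With adaptive sampling of agents and random perturbation of the model, a convex federated problem can be solved to high accuracy with $\widetilde O(M+KM^{3/4})$ local subgradients. This determines the complexity, up to logarithms, for $K\le M^{1/4}$, where the federation costs as much as one agent. For larger $K$, the upper and lower bounds proved here do not match.

\appendices

\section{Result on the Stability of the Steiner Point}\label{app:steiner}

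For a nonempty compact convex set $Q$, let $h_Q(z)=\max_{u\in Q}z^\tran u$, and let $\omega(Q)=\E\,h_Q(\z)\ge0$ be its Gaussian width. Gaussian integration by parts gives:
\begin{equation}\label{eq:stein}
\St(Q)=\E\,\nabla h_Q(\z)=\E\,\z h_Q(\z).
\end{equation}
A segment of length $b$ has width $b/\sqrt{2\pi}$, so the diameter of $Q$ is at most $3\omega(Q)$. Part (a) below is a form of the estimate in \cite{BKLLS}. Part (b) allows the metric to change.

\begin{lemma}[\textbf{Effect of cuts and dilations}]\label{lem:steiner}
Let $\omega(Q)\le W$.
\begin{enumerate}
\item[(a)] If $Q'\subseteq Q$ is nonempty, compact, and convex, then:
\begin{equation}
\|\St(Q')-\St(Q)\|\le\kappa\big(\omega(Q)-\omega(Q')\big)+\tfrac14.
\end{equation}
\item[(b)] Let $\hat g$ be a unit vector with $\hat g^\tran(u-\St(Q))\le3$ for all $u\in Q$, and let $G=I+\kappa^{-2}\hat g\hat g^\tran$. Then $\omega(GQ)\le\omega(Q)+9/\kappa$ and $\|\St(GQ)-G\St(Q)\|\le10$.
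\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $Q$ and $Q'$ lie in a common ball of radius $12W$, and let $f=h_{Q'}-h_Q$. Then $|f(z)|\le24W\|z\|$. For a unit vector $b$, split $\E\,(b^\tran\z)f(\z)$ according to whether $|b^\tran\z|\le\kappa$. The first part is at most $\kappa\E|f(\z)|$. By H\"older's inequality, the second is at most:
\begin{equation}
24W\sqrt D\,\big(3\cdot2e^{-\kappa^2/2}\big)^{1/4}\le\tfrac14.
\end{equation}
Using \eqref{eq:stein}, we obtain:
\begin{equation}\label{eq:stab}
\|\St(Q')-\St(Q)\|\le\kappa\,\E|h_{Q'}(\z)-h_Q(\z)|+\tfrac14.
\end{equation}
Part (a) follows because $h_{Q'}\le h_Q$.

The statement of (b) is invariant under translations of $Q$, so we may assume $\St(Q)=-3\hat g$. Then $Q\subseteq\{u:\hat g^\tran u\le0\}$, and both $Q$ and $GQ$ lie in the ball of radius $12W$ around the origin.

Write $\z=\z_\perp+\bm t\hat g$, where $\bm t$ is standard normal and $\z_\perp\perp\hat g$. For every $\z_\perp$, the function $t\mapsto h_Q(\z_\perp+t\hat g)$ is nonincreasing. Let $\psi(t)$ be its mean over $\z_\perp$. Then $|\psi'|\le12W$ almost everywhere, and \eqref{eq:stein} gives $\E|\psi'(\bm t)|=3$. Since $h_{GQ}(z)=h_Q(Gz)$, monotonicity gives:
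\begin{align}
\E|h_{GQ}(\z)-h_Q(\z)|&=\E\big|\psi((1+\kappa^{-2})\bm t)-\psi(\bm t)\big|\notag\\
&=\int_0^{\kappa^{-2}}\E\big|\bm t\,\psi'((1+\xi)\bm t)\big|\,d\xi.
\end{align}
The density of $(1+\xi)\bm t$ at a point $t$ is at most $e^{\xi t^2}$ times the standard normal density. On $[-\kappa,\kappa]$, this factor is at most $e$, so that interval contributes at most $3e\kappa$ to the integrand. Outside it, $|\bm t|>\kappa/2$, and the contribution is at most $12We^{-\kappa^2/8}\le1/4$.

The integrand is thus at most $9\kappa$, and the integral is at most $9/\kappa$. This proves the bound on the width. Finally, \eqref{eq:stab} and $\|G\St(Q)-\St(Q)\|=3\kappa^{-2}$ give the second claim.
\end{proof}

\section{Proof of Lemma \ref{lem:charge}}\label{app:charge}

\begin{proof}
We track $\omega(A\X)$, which starts below $2D$. The first step of a cut lowers it by some amount $\Delta\ge0$. When a dilation takes place, every $u\in\X$ satisfies:
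\begin{equation}
\hat g^\tran\big(Au-\St(A\X)\big)\le g^\tran(q-v)+\tfrac14\le3.
\end{equation}
By Lemma~\ref{lem:steiner}(b), the dilation raises the width by at most $9/\kappa$, provided the width was at most $W$. By induction, up to and including dilation number $N=2D\kappa^2H$, the width is at most $2D+9N/\kappa\le W$.

Since $\X$ contains a ball of radius $r$, we also have:
\begin{equation}\label{eq:widthlow}
\omega(A\X)\ge r\,\E\|A^\tran\z\|\ge r\|A\|/2.
\end{equation}
If $N$ dilations occurred, then:
\begin{equation}
\|A\|\ge(\det A)^{1/D}=(1+\kappa^{-2})^{2\kappa^2H}\ge e^H.
\end{equation}
This would give $W\ge e^{\kappa^2}/2$, contrary to the choice of $c_0$. Hence, there are fewer than $N$ dilations and the width never exceeds $W$. The bound on $\|A\|$ follows from \eqref{eq:widthlow}. Because the width is nonnegative, the decrements $\Delta$ sum to at most $2D+9N/\kappa\le W$.

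A regular cut without a dilation raises $g^\tran(q-v)$ from at most $1$ to more than $2$. It therefore moves $Av$ by more than $1$, and $\St(A\X)$ by more than $1/2$. Lemma~\ref{lem:steiner}(a) then gives $\Delta>1/(4\kappa)$. The total number of cuts is consequently at most $N+4\kappa W=82D\kappa^2H$.

For any cut, we apply both parts of Lemma~\ref{lem:steiner}, use $\|G\|\le2$, and add the approximation errors of the old and new centers:
\begin{equation}
\|A'(v'-v)\|\le\tfrac14+10+2\big(\kappa\Delta+\tfrac14\big)+\tfrac12\le2\kappa\Delta+12.
\end{equation}
Its charge is at most $4\kappa^2\Delta+25\kappa$. The total charge is at most $4\kappa^2W+25\kappa\cdot82D\kappa^2H=2130D\kappa^3H\le S$.
\end{proof}

\section{Proof of Lemma \ref{lem:depth}}\label{app:depth}

\begin{proof}
(a) Ehrhard's inequality \cite{ehrhard} states that, for a Gaussian measure $\mu$, convex sets $U$ and $V$, and $\xi\in[0,1]$:
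\begin{align}
&\Phi^{-1}\big(\mu(\xi U+(1-\xi)V)\big)\notag\\
&\qquad\ge\xi\Phi^{-1}(\mu(U))+(1-\xi)\Phi^{-1}(\mu(V)).
\end{align}
Applying it to two translates of $\C_j$ proves concavity. Differentiability follows from Gaussian convolution.

Let $Z=\{z:x+\sigma A^{-1}z\in\C_j\}$. For a unit vector $b$, the derivative of $\Phi(a_j(x,A))$ in the direction $\sigma A^{-1}b$ is $\E\,(b^\tran\z)\mathbb I[\z\in Z]$. Among sets of the same Gaussian measure as $Z$, a half-space maximizes this expression, with value $\Phi'(a_j(x,A))$. This proves the Lipschitz bound. If $x\notin\C_j$, then $\C_j$ lies in a half-space with $x$ on its boundary, and so $a_j(x,A)\le0$.

(b) Let $\bm u$ be a centered Gaussian vector with covariance $\Sigma_A-\Sigma_{A'}$. Concavity gives $a_j(\cdot,A')\le\ell$, and therefore:
\begin{align}
\Phi(a_j(x,A))&=\E\,\Phi\big(a_j(x+\bm u,A')\big)\notag\\
&\le\E\,\Phi\big(\ell(x)+p^\tran\bm u\big)=\Phi\big(\ell(x)/\gamma_A\big).
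\end{align}
This is \eqref{eq:tangent}. Part (a) gives $p^\tran\Sigma_{A'}p\le1$, so $p^\tran\Sigma_Ap\le\gamma_A^2$. The Cauchy--Schwarz inequality now gives \eqref{eq:tanlip}. For the last claim, take $\ell$ tangent at $x$.

(c) First change $A$ to $A'$ with $x_j$ fixed. The density of the probe grows pointwise by at most the factor $\det A'/\det A\le17/16$. Let $a=a_j(x_j,A)$. If $a\ge1$, the deficit is at most $1$ to begin with. If $a<1$, log-concavity of $\Phi$ gives:
\begin{equation}
\frac{\Phi(a+1)}{\Phi(a)}\ge\frac{\Phi(2)}{\Phi(1)}>\frac{17}{16},
\end{equation}
so the depth rises by at most $1$. In both cases, the deficit falls by at most $1$. Next, move $x_j$ by $\lambda(v'-v)$. By part (a), this changes the deficit by at most $2\kappa\|A'(v'-v)\|$.
\end{proof}

\section{Proof of Lemma \ref{lem:regular}}\label{app:regular}

\begin{proof}
We use two standard forms of Gaussian concentration \cite{ledoux}. First, $\|\z\|\le\sqrt D+\kappa$ except with probability $e^{-\kappa^2/2}$. Second, if a closed set has Gaussian measure at least $1/2$, then $\z$ is within distance $\kappa$ of it except with probability $e^{-\kappa^2/2}$.

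On the first event, $\sigma\|\z\|\le1/2$. In an initial visit, $g^\tran(q-v)=\sigma\hat g^\tran\z$, so the cut is regular.

Otherwise, $a_j(y_j,A)\ge0$. On the second event, there is a vector $z'$ with $\|\z-z'\|\le\kappa$ and $y_j+\sigma A^{-1}z'\in\C_j$. Substituting this point into \eqref{eq:sep} gives:
\begin{equation}
\lambda g^\tran(y_j-v)\le\sigma\hat g^\tran(\z-z')\le\sigma\kappa=\lambda/2.
\end{equation}
It follows that:
\begin{equation}
g^\tran(q-v)=(1-\lambda)g^\tran(y_j-v)+\sigma\hat g^\tran\z\le1.
\end{equation}
The argument applies to every $g$ that the oracle may return.
\end{proof}

\section{Proof of Lemma \ref{lem:sampling}}\label{app:sampling}

\begin{proof}
Whenever a set is drawn, $\sum_i m_i\le n^2$. Hence:
\begin{equation}\label{eq:pilow}
\pi_j\ge\frac{n+m_j}{2n^2}\ge\frac1{2n}.
\end{equation}

We start with the number of retained steps. Let $L=2n\kappa^2$. The probability that $L$ given consecutive steps are all executed and all miss set $j$ is at most $e^{-\kappa^2}$. Except with probability $n\tau e^{-\kappa^2}$, every window of $L$ steps therefore contains a visit to every set.

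On this event, a step $s>L$ can fail to be retained only if the preceding $L$ steps have total charge greater than $n$. A completed epoch has total charge at most $n^2$, and each step lies in at most $L$ windows. Hence, at most $L+Ln\le4n^2\kappa^2$ steps are not retained, and $|\mathcal R|\ge8n^2\kappa^2$.

Next, fix $j$. Let $b_s=\min\{\beta_{j,s},n\}$, let $m_{j,s}$ be the value of $m_j$ at the start of step $s$, and define:
\begin{equation}
\bm X_s\eqdef\frac{b_s}{n+m_{j,s}}\,\mathbb I[\text{$j$ is drawn at step $s$}]\in[0,1].
\end{equation}
We set $\bm X_s=0$ if step $s$ is not executed. Let $\bm\mu_s$ be the mean of $\bm X_s$ conditioned on the history before the draw. By \eqref{eq:pilow}, $\bm\mu_s\ge b_s/(2n^2)$ at every executed step.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le s}(\bm\mu_i/2-\bm X_i)\big)$ is a supermartingale. By Markov's inequality, except with probability $e^{-\kappa^2}$:
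\begin{equation}\label{eq:mart}
\sum_{s=1}^\tau\bm\mu_s\le2\sum_{s=1}^\tau\bm X_s+2\kappa^2.
\end{equation}

Suppose now that the epoch is completed and its visits are sound. By Lemma~\ref{lem:depth}(c), a visit to $j$ at step $s$ adds at least $b_s$ to $m_j$. It therefore raises $\log(n+m_j)$ by at least $\log(1+\bm X_s)\ge\bm X_s/2$. Because $m_j$ ends at no more than $n^2$:
\begin{equation}
\sum_{s=1}^\tau\bm X_s\le2\log(n+1)\le\kappa^2.
\end{equation}
Together with \eqref{eq:mart}, this gives $\sum_sb_s\le2n^2\cdot4\kappa^2$. A union bound over $j$ completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}

\begin{proof}
For the first claim, let $T=M$. For the second, take $T$ as stated and assume $T\ge1$. Draw a uniformly random orthonormal system $u_1,\ldots,u_T$ in $\R^M$. Independently, draw agents $k_1,\ldots,k_T$ uniformly with replacement. With $\rho=1/(2T^{3/2})$, define:
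\begin{align}
f_1(w)&=\max\{0,\ T^{-1/2}-u_1^\tran w\},\notag\\
f_i(w)&=\max\{0,\ u_{i-1}^\tran w-u_i^\tran w-\rho\},\quad i\ge2,\notag\\
P_k(w)&=\frac1{3\sqrt T}\sum_{i:\,k_i=k}f_i(w).
\end{align}
The oracle returns the sum of the gradients of the positive terms in $P_k$. On the unit ball, $\sum_if_i\le1+2\sqrt T$, so Assumption~\ref{as:risk} holds. The minimum of $P$ is zero, attained at $T^{-1/2}\sum_iu_i$. On the other hand, if $u_T^\tran w\le\rho$, then telescoping gives:
\begin{equation}\label{eq:gap}
P(w)\ge\frac{T^{-1/2}-T\rho}{3K\sqrt T}=\frac1{6KT}>\epsilon.
\end{equation}

Consider an algorithm with at most $KT/16$ queries. We run it against an idealized oracle that works in stages $i=1,\ldots,T$. During stage $i$, this oracle omits the terms $f_{i+1},\ldots,f_T$. The stage ends with its first query to agent $k_i$.

At the start of stage $i$, the index $k_i$ is uniform and independent of the history. The stage therefore ends within $K/8$ queries with probability at most $1/8$. If all $T$ stages end, at least half of them end this quickly. By Markov's inequality, this has probability at most $1/4$.

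Call a query or output $w$ in stage $i$ \emph{blind} if $|u_l^\tran w|\le\rho/3$ for all $l\ge i$. The omitted terms vanish near a blind query, so the true and idealized runs agree while all queries are blind. A blind output satisfies \eqref{eq:gap}.

For a span-restricted algorithm, every point produced in stage $i$ lies in the span of $u_1,\ldots,u_{i-1}$ and is blind. The algorithm therefore fails with probability at least $3/4$.

For a general algorithm, condition on its random seed, on $k_1,\ldots,k_T$, and on $u_1,\ldots,u_{i-1}$. This determines all points produced in stage $i$ of the idealized run. For small $c$, each $u_l$ with $l\ge i$ is uniform on the unit sphere of a subspace of dimension at least $M/2$. Concentration on the sphere \cite{ledoux} gives, for $\|w\|\le1$:
\begin{equation}
\Prob\big(|u_l^\tran w|>\rho/3\big)\le2\exp\big(-c'M/T^3\big),
\end{equation}
with an absolute constant $c'>0$. There are at most $2KT$ points and $T$ indices to consider. For small $c$, all points are blind with probability at least $3/4$. The algorithm then fails with probability at least $1/2$.

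In both cases, some fixed instance violates the required success probability.
\end{proof}

\end{document}
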